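# The price of strong control in single-phase meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-control principle trains an equilibrium system from one strongly controlled steady state per example. It solves the original learning problem when the control can be reduced to zero. We ask whether a better rule, reading the same steady states, could solve it when the control cannot vanish. We answer this for the complex-synapse model of meta-learning, with $d$ synapses, a fixed consolidation strength, smooth convex Lipschitz losses, and a meta-objective that is strongly convex around its minimum. A learner that sees one controlled equilibrium per task can locate the minimum in every such environment if and only if its controller has at least $d+1$ distinct finite positive gains. If the gains are also bounded away from zero, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(d+4)})$ tasks in the worst case for fixed $d$. The cost is exponential in $d$ already at a small constant accuracy, whereas vanishing gains need only $O(\varepsilon^{-4})$ tasks in any dimension. Finally, on Gaussian mean estimation tasks, least control applied to a free-form regularizer learns the inverse of the Bayes estimator.

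## 1 Introduction

A physical or biological system that learns at equilibrium has to infer how to change its parameters from the states it visits. Equilibrium propagation compares a free state with a weakly nudged one [2]. This requires a memory of the first state and the ability to resolve a small difference. The least-control principle of Meulemans et al. [1] removes both requirements. A controller pushes the system to a state of low loss, and the parameters change so that less control is needed.

The guarantees of [1] are exact when learning eliminates the control, and give only an upper bound on the loss otherwise. Their application to meta-learning is of the second kind, since one set of meta-parameters must serve all tasks. A task $\tau$ has a learning loss $g$ and an evaluation loss $h$. The synaptic weights $\phi\in\mathbb R^d$ are attracted to a consolidated value $\omega$, which we call the anchor, and the problem is

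$$\min_\omega\ J(\omega):=\mathbb E_\tau\big[h(\phi_\tau)\big]\quad\text{s.t.}\quad \phi_\tau=\arg\min_\phi\ g(\phi)+\tfrac\lambda2|\phi-\omega|^2. \tag{1}$$

On Omniglot, least control reaches 91.0% accuracy, against more than 94% for two-phase methods on the same model [1, 3, 4]. This raises the question of whether the rule is suboptimal, or whether strongly controlled equilibria lack the information needed to solve (1).

We show that in the worst case the information is lacking, even for smooth convex tasks. Our lower bounds hold for every learner that reads one controlled equilibrium per task, with no limit on its memory, computation or locality. We determine exactly how many controller gains such a learner needs, and the exact exponent of $\varepsilon$ in the number of tasks. A new single-phase rule attains both limits. We then show that the bias of least control also appears on ordinary statistical tasks, where it reverses the sign of the regularizer.

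## 2 The limits of learning from controlled equilibria

### 2.1 The setting

In this section $\lambda=1$. A *task* is a pair $\tau=(g,h)$ of convex $C^2$ functions on $\mathbb R^d$ whose gradients and Hessians have norm at most 1, and such that $\nabla^2g$ is 1-Lipschitz. The controlled dynamics of [1] are

$$\dot\phi=-\nabla g(\phi)-(\phi-\omega)+u,\qquad \dot u=-\alpha u-\nabla h(\phi).$$

We call $\beta=1/\alpha$ the *gain*. For finite $\beta$ there is a unique equilibrium $\phi=\phi_\tau(\omega,\beta)$, given by

$$\omega=\phi+\nabla g(\phi)+\beta\nabla h(\phi),\qquad u=-\beta\nabla h(\phi). \tag{2}$$

The free equilibrium in (1) is $\phi_\tau(\omega,0)$, and we write $J_\tau(\omega)=h(\phi_\tau(\omega,0))$. Perfect control, $\beta=\infty$, is defined when $h$ has a unique minimizer. Then $\phi$ is that minimizer and $u=\phi+\nabla g(\phi)-\omega$.

An *environment* is a distribution over tasks with finite $J$. It is *regular* if $J$ is $\mu$-strongly convex on the closed unit ball and attains its global minimum at a point $\omega^*$ of that ball. Here $\mu>0$ is a small absolute constant, fixed in the proofs and independent of $d$.

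A *single-phase learner* with gain set $\mathcal G\subset(0,\infty]$ proceeds in rounds. It chooses $\omega\in\mathbb R^d$ and $\beta\in\mathcal G$ as any randomized function of the past. A fresh task is then drawn, and the learner observes the equilibrium $(\phi,u)$ exactly. The least-control rule $\Delta\omega=u$ is such a learner, with one gain.

Let $T_{\mathcal G}(\varepsilon)$ be the least number of rounds after which some learner outputs a point within $\varepsilon$ of $\omega^*$, with probability at least $3/4$, in every regular environment. All proofs are in the supplementary materials.

### 2.2 A single phase with $d+1$ gains recovers the meta-gradient

Describe an equilibrium by the triple

$$z_\tau(\phi)=(\phi,w,q):=\big(\phi,\ \phi+\nabla g(\phi),\ \nabla h(\phi)\big).$$

The vector $w=\omega+u$ is the anchor at which $\phi$ would be a free equilibrium. Let $N^\tau_\beta$ be the measure swept out by this triple when $\omega$ ranges over $\mathbb R^d$ with Lebesgue measure. Changing variables with (2) gives, for any test function $A$,

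$$\int A\,dN^\tau_\beta=\int A(z_\tau(\phi))\,\det\!\big(I+\nabla^2g(\phi)+\beta\nabla^2h(\phi)\big)\,d\phi. \tag{3}$$

Thus $N^\tau_\beta$ is a polynomial in $\beta$ of degree at most $d$, although the losses need not be analytic. It can be extrapolated exactly from strong control to no control.

Fix finite gains $0<\beta_0<\dots<\beta_d$, with Lagrange basis polynomials $\ell_0,\dots,\ell_d$. For $0<r\le1$, let $K$ be the probability density proportional to $(1-|x|^2/r^2)_+^2$. Draw $j$ uniformly from $\{0,\dots,d\}$ and $\xi$ uniformly from the ball $B_R$ of radius $R=r+\beta_d$. Run one phase with anchor $\omega+\xi$ and gain $\beta_j$, and set

$$\Delta\omega=(d+1)\operatorname{vol}(B_R)\Big[\ell_j'(0)\,K(\xi+u)-\frac{\ell_j(0)}{\beta_j}\,u\cdot\nabla K(\xi+u)\Big](\phi-\omega). \tag{4}$$

This is a local term $\phi-\omega$ multiplied by one scalar that is shared by all synapses.

**Theorem 1.** *For every task, the rule (4) satisfies*

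$$\mathbb E[\Delta\omega]=-(K*\nabla J_\tau)(\omega),$$

*which is within $2r$ of $-\nabla J_\tau(\omega)$. If $\mathcal G$ contains $d+1$ finite gains, then $T_{\mathcal G}(\varepsilon)=O(\varepsilon^{-(d+4)})$ as $\varepsilon\to0$, with a constant depending on $d$ and those gains.*

The bias depends only on the kernel width $r$, however large the gains are.

### 2.3 Fewer gains do not determine the solution

A learner needs only the minimizer of $J$, not the whole polynomial (3). One might therefore expect a few gains to suffice. In fact none of the $d+1$ can be spared.

**Theorem 2.** *Let $\mathcal G\subset(0,\infty]$ contain at most $d$ finite gains. There are two regular environments with different minimizers in which the law of $(\phi,u)$ is the same for every $\omega\in\mathbb R^d$ and every $\beta\in\mathcal G$. Hence $T_{\mathcal G}(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

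In particular, no change to the plasticity rule makes a controller with a fixed leak consistent on all regular environments, even with one synapse and unlimited tasks.

### 2.4 Strong control requires exponentially many tasks

We now allow every gain above a threshold $\beta_{\min}$. This formalizes the requirement in [1] that learning signals should not be infinitesimal.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $\beta_{\min}>0$ and $0<\varepsilon\le c$, the gain set $\mathcal G=[\beta_{\min},\infty]$ satisfies*

$$\frac{c}{d\,\varepsilon^{4}}\,\max\Big\{1,\frac{c\,\beta_{\min}}{\varepsilon}\Big\}^{d}\ \le\ T_{\mathcal G}(\varepsilon)\ \le\ \frac{C}{\varepsilon^{4}}\,\max\Big\{1,\frac{C\beta_{\min}(1+\beta_{\min})}{\varepsilon}\Big\}^{d}.$$

The behavior changes when $\beta_{\min}$ is of order $\varepsilon$. The reason is that a controlled equilibrium describes the task at the anchor $\omega+u$. When tasks disagree about the direction of improvement, $u$ scatters this point widely. No choice of $\omega$ makes it likely to land within $\varepsilon$ of the optimum. Richer measurements at the equilibrium do not remove this obstacle.

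**Proposition 4.** *In the setting of Theorem 3, suppose the learner also observes the germs of $g$ and $h$ at each equilibrium, including their values and all derivatives. It still needs at least $\frac12(c\beta_{\min}/\varepsilon)^d$ tasks.*

Table 1 collects the rates. Its first row is the contrastive rule of [3], which we analyze in our setting in Section S1.

| Observations per task | Tasks needed |
|---|---|
| Two phases, gains $0$ and $\Theta(\varepsilon)$ | $O(\varepsilon^{-2})$ |
| One phase, all positive gains allowed | $\Theta(\varepsilon^{-4})$ |
| One phase, gains bounded away from 0, at least $d+1$ of them finite | $\Theta(\varepsilon^{-(d+4)})$ |
| One phase, at most $d$ finite gains | $\infty$ |

*Table 1: Worst-case cost over regular environments as $\varepsilon\to0$, with $d$ fixed.*

## 3 Application: what least control learns about regularization

The environments above are built to be hard. We now examine the least-control rule itself on standard statistical tasks, when it is used to learn the regularizer. We drop the derivative bounds of Section 2.1.

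### 3.1 Perfect control learns the inverse of the Bayes estimator

A task has a mean $\vartheta\in\mathbb R^d$, drawn from any prior with finite second moment. Given $\vartheta$, the learning datum $x$ and the evaluation datum $x'$ are independent $\mathcal N(\vartheta,\sigma^2I)$ vectors, with $\sigma>0$. The losses are $g=\frac12|\phi-x|^2$ and $h=\frac12|\phi-x'|^2$. The best learning algorithm returns the Bayes estimator $m(x)=\mathbb E[\vartheta\mid x]$.

Replace the quadratic term in (1) by an arbitrary regularizer $\mathcal R\in C^1(\mathbb R^d)$. The free dynamics become $\dot\phi=x-\phi-\nabla\mathcal R(\phi)$. Perfect control holds $\phi$ at $x'$, so the least-control objective is

$$\mathcal H(\mathcal R)=\tfrac12\,\mathbb E\,|x'-x+\nabla\mathcal R(x')|^2.$$

**Theorem 5.** *Up to an additive constant, the unique minimizer of $\mathcal H$ is $\mathcal R=\sigma^2\log p$, where $p$ is the density of $x$. Its free equilibria are the solutions of $m(\phi)=x$. For every $x$, any such equilibrium satisfies*

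$$\mathbb E[h(\phi)\mid x]\ \ge\ \mathbb E[h(x)\mid x]+\tfrac12|\phi-x|^2.$$

The learned algorithm applies $m^{-1}$ where it should apply $m$. An unregularized learner returns $x$, so meta-learning never lowers the expected loss, and raises it whenever it changes the output. For the prior $\mathcal N(0,s^2I)$, the optimal strength in (1) is $\lambda=\sigma^2/s^2$. Least control selects $\lambda=-\sigma^2/(s^2+\sigma^2)$.

### 3.2 A small leak drives the regularization strength down

Let $x_1,\dots,x_{n+n'}$ be exchangeable vectors with finite second moments. Let $\bar x$ be the mean of the first $n$ and $\bar x'$ the mean of the remaining $n'$. For a convex $C^1$ function $F$, take

$$g(\phi)=F(\phi)-\bar x\cdot\phi,\qquad h(\phi)=F(\phi)-\bar x'\cdot\phi.$$

This is the form of the average negative log-likelihood in an exponential family. For a strength $\lambda$ shared by all synapses, the update of [1] is $\Delta\lambda=-(\phi-\omega)\cdot u$.

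**Proposition 6.** *If $0<\alpha\le n/n'$, then for every $\omega$ and every $\lambda>0$,*

$$\mathbb E[\Delta\lambda]\le-\frac{\lambda}{1+\alpha}\,\mathbb E|\phi-\omega|^2.$$

*The threshold is sharp. If $\alpha>n/n'$, then $F=\frac12|\phi|^2$ and independent standard Gaussian data give $\mathbb E[\Delta\lambda]>0$ for all sufficiently small $\lambda>0$.*

Below the threshold, the expected update weakens regularization however noisy the data and however similar the tasks.

## 4 Discussion

**Bilevel optimization.** Kwon, Kwon and Lyu [5] prove polynomial lower bounds for stochastic first-order bilevel optimization, and recent work sharpens such rates under standard oracles [6, 7]. These oracles let an algorithm query gradients near the free inner solution. A strong controller denies that access, which is why the dimension enters our exponent. Our hard instance shares with [5] the idea of encoding the objective in the inner solution and reading it out with a linear loss.

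**Finite nudging.** Zucchet et al. [3] bound the error of a particular two-phase estimator in terms of the nudging strength. Holomorphic equilibrium propagation [8] obtains exact gradients from finite nudges, using complex-analytic dynamics and a cycle of nudges on each example. Theorem 1 uses one real equilibrium per task and no analyticity. Theorem 3 shows that an exponential worst-case cost is then unavoidable.

**Residual minimization.** In gradient systems, the least-control objective is the gradient penalty studied by Geiping and Moeller [9], who note that it can collapse the energy. Related residual estimators are known to be inconsistent under noise [10]. Theorem 5 identifies the learned map exactly in our setting. It rests on Tweedie's formula [11] and parallels the distinction between classical and inverse calibration [12].

**Methods.** Equation (3) is the change of variables behind the Kac–Rice formula [13]. Its polynomial dependence on a parameter is the device in Milnor's proof of the hairy ball theorem [14]. Estimating a smoothed gradient from one random evaluation follows [15]. The invisible measure in Theorem 2 is analogous to the objects that finitely many X-ray projections cannot detect [16]. Theorem 3 uses the two-point method [17].

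**Limitations.** The bounds of Section 2 are worst-case statements with $\lambda$ fixed, and they do not establish the cause of the Omniglot gap. They do not cover learners that know the task's losses globally, record transients, or adjust the anchor after inspecting the task. The distance between the minimizers in Theorem 2 depends on $d$ and the gains, and may be very small. The two sides of Theorem 3 match in $\varepsilon$ but not in the base of the exponential. The rule (4) shows that the bounds are tight, and is not practical in high dimension.

**Concluding remarks.** In the model studied here, a single phase, strong control and a polynomial number of tasks cannot together guarantee an accurate solution. An improvement of least control must relax one of these requirements or use more structure in the tasks.

# Supplementary Materials

## S1 Notation and basic facts

We write $B_r$ for the closed ball of radius $r$ around the origin. Derivatives are measured in operator norm. The letters $c,C$ denote absolute constants that may change between lines. A fixed smooth radial profile has derivative bounds independent of $d$ on regions away from the origin. All our radial functions are explicit near the origin, so their bounds are independent of $d$ there too.

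For finite $\beta\ge0$, the right side of the first equation in (2) is the gradient of a strongly convex function. It is therefore a $C^1$ diffeomorphism of $\mathbb R^d$, which justifies (3). With $X=I+\nabla^2g+\beta\nabla^2h\succeq I$, implicit differentiation gives

$$\partial_\omega\phi_\tau=X^{-1},\qquad \partial_\beta\phi_\tau=-X^{-1}\nabla h,\qquad \nabla J_\tau(\omega)=-\partial_\beta\phi_\tau(\omega,0). \tag{S1}$$

The last identity is the equilibrium propagation theorem for this model [2, 3]. By (S1), $\phi_\tau$ is 1-Lipschitz in each argument. Since $\|X^{-1}-Y^{-1}\|\le\|X-Y\|$ for $X,Y\succeq I$, we obtain

$$|\nabla J_\tau|\le1,\qquad \operatorname{Lip}(\nabla J_\tau)\le2,\qquad |\partial_\beta\phi_\tau(\omega,\beta)+\nabla J_\tau(\omega)|\le3\beta. \tag{S2}$$

The upper bounds use a standard stochastic gradient argument, as in [18].

**Lemma S1.** *Let $0<\varepsilon\le1$ and $r=\mu\varepsilon/20$. In a regular environment, suppose that an update satisfies $|\mathbb E\Delta\omega+\nabla J(\omega)|\le6r$ and $\mathbb E|\Delta\omega|^2\le V$ for all $\omega\in B_1$. Then $\lceil32V/(\mu\varepsilon)^2\rceil$ updates suffice to get within $\varepsilon$ of $\omega^*$ with probability at least $3/4$.*

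*Proof.* Start at $\omega_1=0$. Let $\omega_{t+1}$ be the projection of $\omega_t+\eta_t\Delta\omega$ onto $B_1$, with $\eta_t=2/(\mu(t+1))$. Put $e_t=\mathbb E|\omega_t-\omega^*|^2$. Strong convexity and Young's inequality give

$$e_{t+1}\le(1-\mu\eta_t)e_t+36r^2\eta_t/\mu+\eta_t^2V.$$

Multiplying by $t(t+1)$ and summing over $t\le T$ yields $e_{T+1}\le(36r^2+4V/T)/\mu^2$. This is at most $\varepsilon^2/4$ for the stated $T$. Markov's inequality concludes. ∎

The two-phase update $(\phi_\tau(\omega,r)-\phi_\tau(\omega,0))/r$ has norm at most 1 and bias at most $3r$, by (S2). This gives the first row of Table 1.

## S2 Proofs for the limits of learning from controlled equilibria

### S2.1 Theorem 1: $d+1$ gains suffice

**Mean.** For $t\ge0$, let $A_t(\phi,w,q)=K(w+tq-\omega)(\phi-\omega)$. An equilibrium at gain $t$ has anchor $w+tq$. By (3) and Lagrange interpolation, $N^\tau_t=\sum_j\ell_j(t)N^\tau_{\beta_j}$. Therefore

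$$\int K(\omega'-\omega)\big(\phi_\tau(\omega',t)-\omega\big)\,d\omega'=\int A_t\,dN^\tau_t=\sum_j\ell_j(t)\int A_t\,dN^\tau_{\beta_j}.$$

The kernel is $C^1$. For $t\le1$ all integrals run over a fixed compact set, because $|q|\le1$ and $|w-\phi|\le1$. We may thus differentiate at $t=0$. Using (S1) and the symmetry of $K$,

$$-(K*\nabla J_\tau)(\omega)=\sum_j\int\big[\ell_j'(0)K(w-\omega)+\ell_j(0)\,q\cdot\nabla K(w-\omega)\big](\phi-\omega)\,dN^\tau_{\beta_j}.$$

At anchor $\omega+\xi$ and gain $\beta_j$, we have $w-\omega=\xi+u$ and $q=-u/\beta_j$. The integrand vanishes unless $|\xi|\le r+\beta_j\le R$. The right side is therefore the expectation of (4). The bias bound follows from (S2).

**Second moment.** The update vanishes unless $|w-\omega|\le r$. The anchors for which this holds form the image of $\omega+B_r$ under the map $w\mapsto w+\beta_j\nabla h(\phi_\tau(w,0))$, which is $(1+\beta_j)$-Lipschitz. This event thus has probability at most $((1+\beta_d)r/R)^d$. On it, $|\phi-\omega|\le1+r\le2$. Moreover

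$$\max K=\frac{(d+2)(d+4)}{8\operatorname{vol}(B_r)},\qquad |\nabla K|\le\frac4r\max K.$$

With $\Lambda=\max_j(|\ell_j(0)|+r|\ell_j'(0)|)$, it follows that

$$\mathbb E|\Delta\omega|^2\le Cd^6\Lambda^2\,r^{-2}\big((1+\beta_d)R/r\big)^d. \tag{S3}$$

For fixed gains this is $O(r^{-(d+2)})$. Lemma S1 gives the rate. ∎

### S2.2 Theorem 2: $d$ gains do not suffice

Enlarging $\mathcal G$ if needed, assume $\mathcal G=\{\beta_1,\dots,\beta_d,\infty\}$ with distinct finite $\beta_j$. We construct a signed measure on tasks that changes $J$ but is invisible at these gains.

**Translations.** For $z=(\phi_0,w_0,q_0)\in\mathbb R^{3d}$, let $\tau+z$ have the losses

$$g(\phi-\phi_0)+(w_0-\phi_0)\cdot\phi,\qquad h(\phi-\phi_0)+q_0\cdot\phi.$$

Then $z_{\tau+z}(\phi+\phi_0)=z_\tau(\phi)+z$. By (3), $N_\beta^{\tau+z}$ is the translate of $N^\tau_\beta$ by $z$. The free equilibrium of $\tau+z$ at $\omega$ is $\phi_\tau(\omega-w_0,0)+\phi_0$.

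**Pairs of tasks.** Fix a smooth, radial, strictly convex $\chi$ that equals $\frac12|\phi|^2$ on $B_1$ and has bounded derivatives of orders one to three. Fix an absolute constant $0<\kappa\le\frac14$ such that those derivatives of $2\kappa\chi$ are at most $\frac14$. Put $\delta=\kappa/(8(d+1))$. Let $\eta$ be smooth and supported in $B_\delta$, with $\nabla^2\eta(0)=I$.

Choose distinct $s_1,\dots,s_d>0$, and set

$$s_0=s_1,\qquad a_0=1+\kappa,\qquad a_1=\dots=a_d=1,\qquad t_i=s_i/a_i.$$

Note that $t_0\ne t_1$. For $i=0,\dots,d$, define

$$\tau_i=\big((a_i-1)\chi,\ \kappa a_i\chi\big),\qquad \tau_i'=\big((a_i-1)\chi,\ \kappa a_i\chi+t_i\,\eta(a_i\,\cdot)\big).$$

Take the $s_i$ small enough that the evaluation losses are strictly convex, all derivative bounds hold with $\frac12$ in place of 1, and $s_i|\nabla\eta|\le\delta/2$.

For $\phi\in B_1$, both tasks of pair $i$ have $w=a_i\phi$. There $q=\kappa w$ for $\tau_i$, and $q=\kappa w+s_i\nabla\eta(w)$ for $\tau_i'$. The two tasks agree where $|a_i\phi|>\delta$. Consequently $J_{\tau_i'}-J_{\tau_i}=t_i\eta$, and

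$$D_{ij}:=N^{\tau_i'}_{\beta_j}-N^{\tau_i}_{\beta_j}$$

is a finite signed measure supported in $\{|\phi|,|w|,|q|\le\delta\}$.

**An invisible signed measure.** Compactly supported finite signed measures on $\mathbb R^{3d}$ form a commutative ring under convolution. In this ring, let

$$\nu_i=(-1)^i\det\,(D_{lj})_{l\ne i,\ 1\le j\le d},\qquad i=0,\dots,d.$$

Each $\nu_i$ is supported in $\{|\phi|,|w|,|q|\le d\delta\}$. Expanding a determinant with a repeated column gives

$$\sum_i\nu_i*D_{ij}=0\qquad(j=1,\dots,d). \tag{S4}$$

Writing $[\tau]$ for the point mass at $\tau$, define

$$\Sigma=\sum_i\int\big([\tau_i'+z]-[\tau_i+z]\big)\,\nu_i(dz).$$

For a bounded continuous function $A$, put $Y_j(\omega)=\int A\big(z_\tau(\phi_\tau(\omega,\beta_j))\big)\,\Sigma(d\tau)$. For every continuous compactly supported $f$, equation (S4) gives

$$\int f(\omega)Y_j(\omega)\,d\omega=\int f(w+\beta_jq)\,A(\phi,w,q)\ d\Big(\sum_i\nu_i*D_{ij}\Big)=0.$$

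Since $Y_j$ is continuous, it vanishes everywhere. Thus $\Sigma$ contributes nothing to the law of $(\phi,u)$, at any anchor and any finite gain in $\mathcal G$.

**The meta-objective changes.** The tasks $\tau_i'+z$ and $\tau_i+z$ have the same free equilibria. Hence

$$J_\Sigma(\omega):=\int J_\tau(\omega)\,\Sigma(d\tau)=\sum_it_i\int\eta(\omega-w_0)\,\nu_i(dz).$$

This function is smooth and supported in $B_{(d+1)\delta}$. Let $\widehat D_{ij}(k)$ be the Fourier transform of the $w$-marginal of $D_{ij}$. Then

$$\widehat{J_\Sigma}(k)=\widehat\eta(k)\,\det\big[\,t_i,\ \widehat D_{i1}(k),\dots,\widehat D_{id}(k)\,\big]_{i=0,\dots,d}.$$

By (3) and the substitution $w=a_i\phi$, that marginal has density

$$\det\big((1+\kappa\beta_j)I+\beta_js_i\nabla^2\eta(w)\big)-(1+\kappa\beta_j)^d=(1+\kappa\beta_j)^d\sum_{n=1}^d(s_i\gamma_j)^nE_n(w).$$

Here $\gamma_j=\beta_j/(1+\kappa\beta_j)$, and $E_n(w)$ is the $n$th elementary symmetric function of the eigenvalues of $\nabla^2\eta(w)$. As $s_0=s_1$, rows 0 and 1 of the determinant differ only in their first entry. Subtracting them and factoring the remaining $d\times d$ matrix gives

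$$\widehat{J_\Sigma}=(t_0-t_1)\,\det(s_i^n)_{i,n=1}^d\,\det(\gamma_j^n)_{n,j=1}^d\,\prod_{j=1}^d(1+\kappa\beta_j)^d\ \cdot\ \widehat\eta\,\prod_{n=1}^d\widehat E_n.$$

Both Vandermonde determinants are nonzero, since their nodes are distinct and positive. The functions $\eta$ and $E_n$ are compactly supported and not identically zero, as $E_n(0)=\binom dn$. Their Fourier transforms are nonzero real-analytic functions, so the product is not identically zero. Thus $J_\Sigma\ne0$, and $\nabla J_\Sigma(\omega_0)\ne0$ for some $\omega_0\in B_{(d+1)\delta}$.

**Perfect control.** Translate every task in $\Sigma$ by $(0,-\omega_0,b)$, where $|b|=\kappa/2$, and keep the name $\Sigma$. This preserves (S4) and shifts $J_\Sigma$, so that now $\nabla J_\Sigma(0)\ne0$.

The total linear term added to each learning loss has norm at most $(3d+1)\delta\le\kappa$. The total linear term $q_0$ added to each evaluation loss has norm between $\kappa/4$ and $3\kappa/4$. All the tasks therefore satisfy the bounds of Section 2.1. Both evaluation losses of a pair are minimized where $a_i(\phi-\phi_0)=-q_0/\kappa$, which is outside the support of $\eta$. The pair also shares its learning loss, so it yields the same $(\phi,u)$ at $\beta=\infty$. Hence $\Sigma$ is invisible at that gain too.

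**Two environments.** The measure $\Sigma$ is nonzero and has total mass zero. It is thus a positive multiple of $\Sigma_+-\Sigma_-$ for two probability measures. Let

$$P_\pm=(1-\theta)\,[(0,\kappa\chi)]+\theta\,\Sigma_\pm.$$

These environments have identical observation laws. The task $(0,\kappa\chi)$ has meta-objective $\kappa\chi$. This function is $\kappa$-strongly convex on $B_1$, is minimized at 0, and has radial derivative at least $\kappa$ outside $B_1$. By (S2), both environments are regular for small $\theta>0$, provided $\mu\le\kappa/2$, and their minimizers tend to 0 with $\theta$.

Their meta-gradients differ by a positive multiple of $\nabla J_\Sigma$, which does not vanish near 0. For small $\theta$ the minimizers are therefore distinct. A learner's output has the same law in both environments, so it cannot succeed in both once $\varepsilon$ is less than half their distance. ∎

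### S2.3 Theorem 3 and Proposition 4: the cost of strong control

**Upper bound.** Let $r=\mu\varepsilon/20$. Suppose first that $\beta_{\min}\le r$. With equal probabilities, use gain $2r$ and $\Delta\omega=2(\phi-\omega)/r$, or gain $r$ and $\Delta\omega=-2(\phi-\omega)/r$. The mean update is the average of $\partial_\beta\phi_\tau$ over $[r,2r]$. By (S2) its bias is at most $6r$. Also $|\Delta\omega|\le6/r$, so Lemma S1 gives $T_{\mathcal G}(\varepsilon)\le C\varepsilon^{-4}$.

If $\beta_{\min}>r$, use (4) with $\beta_j=\beta_{\min}(1+j/d)$. Then $R\le3\beta_{\min}$, and

$$|\ell_j(0)|\le\frac{(2d)^d}{j!\,(d-j)!}\le(4e)^d,\qquad r|\ell_j'(0)|=r\,|\ell_j(0)|\sum_{i\ne j}\frac1{\beta_i}\le d\,(4e)^d.$$

Equation (S3) and Lemma S1 give the stated bound.

**Hard environments.** Fix three smooth radial functions:

- $Q$ is nondecreasing in the radius, equals $\frac12|w|^2$ on $B_1$, and is constant outside $B_2$.
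- $\zeta$ equals 1 on $B_{1/2}$ and vanishes outside $B_{3/4}$.
- $\rho$ is convex, vanishes on $B_2$, and has Hessian at most $I$. Outside $B_2$ its radial derivative increases strictly, with limit $\frac12$.

We will choose absolute constants $c_0,c_1,c_2\in(0,\frac12]$. From here on $r=2\varepsilon/c_2$, and we assume $r\le1$. For $s=\pm1$, put

$$Q_s(w)=Q(w)-s\,c_2\,r\,w_1\,\zeta(w/r).$$

A task of the environment $P_s$ is determined by two independent vectors. The vector $v$ is uniform in $B_{1/4}$. The vector $a$ has independent coordinates with density $L^{-1}\cos^2(\pi x/2L)$ on $[-L,L]$, where $L=1/(2\sqrt d)$. In particular $|a|\le\frac12$. Define

$$M_s(w)=c_0\sqrt{1+|w|^2}+a\cdot w-c_1(v\cdot w)\,Q_s(w),$$

$$g=\big(\tfrac12|\cdot|^2-M_s\big)^*-\tfrac12|\cdot|^2,\qquad h(\phi)=v\cdot\phi+\rho(\phi),$$

where the star denotes the Legendre transform.

**These are tasks.** The part of $(v\cdot w)Q_s(w)$ that depends on $s$ is $-sc_2r^3\,U(w/r)$, with $U(x)=(v\cdot x)x_1\zeta(x)$. The derivatives of $(v\cdot w)Q_s(w)$ of orders one to three are therefore bounded by an absolute constant. Its Hessian vanishes outside $B_2$. The function $\sqrt{1+|w|^2}$ is convex, with Hessian at least $5^{-3/2}I$ on $B_2$. Choosing $c_0$ and then $c_1$ small, we get

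$$|\nabla M_s|\le1,\qquad 0\preceq\nabla^2M_s\preceq\tfrac12I,\qquad \operatorname{Lip}(\nabla^2M_s)\le\tfrac18.$$

By Legendre duality,

$$w=\phi+\nabla g(\phi)\iff\phi=w-\nabla M_s(w). \tag{S5}$$

Thus $\nabla g(\phi)=\nabla M_s(w)$ and $\nabla^2g(\phi)=(I-\nabla^2M_s(w))^{-1}-I$, and $w$ is 2-Lipschitz in $\phi$. It follows that $|\nabla g|\le1$, $0\preceq\nabla^2g\preceq I$, and $\operatorname{Lip}(\nabla^2g)\le4\cdot\frac18\cdot2=1$. The bounds on $h$ hold by construction.

**The minimizers are separated.** We have $\mathbb Ev=0$ and $\mathbb E\,vv^\top=\varsigma I/d$, where $\varsigma=d/(16(d+2))\ge\frac1{48}$. Substituting (S5) with $w=\omega$ into $h$ gives

$$J_s(\omega)=c_1\varsigma\Big(Q_s(\omega)+\frac{\omega\cdot\nabla Q_s(\omega)}d\Big)+\mathbb E\,\rho(\phi_\tau(\omega,0)).$$

This is positive outside $B_1$ and zero at the origin. On $B_1$ we have $|\phi_\tau(\omega,0)|\le2$, so the last term vanishes and

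$$J_s(\omega)=c_1\varsigma\Big[\Big(\frac12+\frac1d\Big)|\omega|^2-s\,c_2\,r^2Z(\omega/r)\Big],\qquad Z(x)=x_1\zeta(x)+\frac{x\cdot\nabla(x_1\zeta(x))}d.$$

The Hessian of $Z$ is bounded by an absolute constant. For small $c_2$, the function $J_s$ is therefore $c_1/96$-strongly convex on $B_1$. We fix $\mu=\min\{c_1/96,\kappa/2\}$, with $\kappa$ from Section S2.2, so that $P_s$ is regular.

On $B_{1/2}$ we have $Z(x)=(1+1/d)x_1$. The minimizer is thus $\omega_s^*=s\,c_2r\,\frac{d+1}{d+2}\,e_1$, and

$$|\omega^*_+-\omega^*_-|\ge\tfrac43c_2r>2\varepsilon.$$

A learner that succeeds in both environments must therefore have transcripts whose laws are at total variation distance at least $\frac12$.

**Few tasks are informative.** Call a round with query $(\omega,\beta)$ a *hit* if $\beta<\infty$ and $|\omega-\beta v|\le r$. Since $v$ is drawn after the query, a hit has conditional probability at most

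$$p=\min\{1,\ (4r/\beta_{\min})^d\}.$$

An equilibrium with $|w|\le r$ has $|\phi|\le2$, and hence $q=v$. For finite $\beta$ this forces $\omega=w+\beta v$, so the round is a hit. For $\beta=\infty$ it is impossible when $v\ne0$, because $h$ then has a unique minimizer, at which $q=0$. Without a hit, the equilibrium therefore has $|w|>r$ almost surely.

Near such a $w$, the functions $M_+$ and $M_-$ coincide. The two tasks with the same $(v,a)$ then have the same equilibrium, and the same germs of $g$ and $h$ at it.

Couple the two environments by using the same vectors $(v,a)$ and the same randomness for the learner. The transcripts, germs included, agree until the first hit. After $T$ rounds their total variation distance is at most $Tp$. Hence $T\ge1/(2p)$, which proves Proposition 4.

**A hit reveals little.** Return to learners that observe $(\phi,u)$, and reveal $v$ to them as well. On a hit, $w=\omega-\beta v$ and $\phi=w-\nabla M_s(w)$ solve (2), with $u=-\beta v$. Given $v$, the two laws of $\phi$ are translates of the law of $-a$. They differ by the shift

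$$y=2c_1c_2r^2\,\nabla U(w/r),\qquad |y|\le Cr^2.$$

Let $f$ be the square root of the density of $a$. It is Lipschitz, and direct integration gives $\int\nabla f\,\nabla f^\top=\pi^2d\,I$. Therefore $\|f(\cdot-y)-f\|_2^2\le\pi^2d|y|^2$. The Hellinger affinity of the two translates is thus at least $1-Cdr^4$.

Averaging over $v$, one round has affinity at least $1-Cdr^4p$, whatever the query. Condition on the learner's randomness and integrate out the rounds from last to first. The affinity of the transcripts is then at least $(1-Cdr^4p)_+^T\ge1-CTdr^4p$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, so

$$T\ge\frac c{d\,r^4\,p}.$$

Substituting $r=2\varepsilon/c_2$ proves the lower bound of Theorem 3. With $p=1$ the argument applies to $\mathcal G=(0,\infty]$, which gives the lower bound in the second row of Table 1. ∎

## S3 Proofs for the application

### S3.1 Theorem 5: the inverse of the Bayes estimator

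Conditional independence gives $\mathbb E[x\mid x']=m(x')$. Therefore

$$\mathcal H(\mathcal R)=\tfrac12\,\mathbb E|x'+\nabla\mathcal R(x')-m(x')|^2+\tfrac12\,\mathbb E|x-m(x')|^2.$$

Differentiating the Gaussian convolution $p$ gives Tweedie's formulas [11]:

$$m(y)=y+\sigma^2\nabla\log p(y),\qquad \partial_ym(y)=\sigma^{-2}\operatorname{Cov}(\vartheta\mid x=y)\succeq0.$$

Since $p$ is positive and smooth, the first term of $\mathcal H$ vanishes exactly when $\nabla\mathcal R=\sigma^2\nabla\log p$. The free dynamics are then $\dot\phi=x-m(\phi)$. If $m(\phi)=x$, then

$$|\phi-m(x)|^2=|\phi-x|^2+|x-m(x)|^2+2(\phi-x)\cdot\big(m(\phi)-m(x)\big).$$

The last term is nonnegative because $m$ is monotone. Finally $\mathbb E[x'\mid x]=m(x)$, so $\mathbb E[h(\phi)\mid x]$ equals $\frac12|\phi-m(x)|^2$ plus a term independent of $\phi$. The inequality follows. ∎

### S3.2 Proposition 6: the leak threshold

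Let $\beta=1/\alpha$ and $S=\bar x+\beta\bar x'$. The equilibrium solves $(1+\beta)\nabla F(\phi)+\lambda(\phi-\omega)=S$. Thus $\phi=\Phi(S)$ for a monotone, $1/\lambda$-Lipschitz map $\Phi$, and all expectations below are finite.

The equilibrium equation also reads $(1+\beta)\nabla h(\phi)=\bar x-\bar x'-\lambda(\phi-\omega)$. With $u=-\beta\nabla h(\phi)$, this gives

$$\Delta\lambda=\frac{(\phi-\omega)\cdot(\bar x-\bar x')-\lambda|\phi-\omega|^2}{1+\alpha}. \tag{S6}$$

Put $y=x_1-x_{n+1}$ and $\gamma=1/n-\beta/n'$. Swapping $x_1$ and $x_{n+1}$ replaces $(S,y)$ by $(S-\gamma y,-y)$. By exchangeability,

$$\mathbb E\big[(\phi-\omega)\cdot(\bar x-\bar x')\big]=\mathbb E[\Phi(S)\cdot y]=\tfrac12\,\mathbb E\big[(\Phi(S)-\Phi(S-\gamma y))\cdot y\big].$$

If $\alpha\le n/n'$, then $\gamma\le0$, and monotonicity makes this expression nonpositive. The bound follows from (S6).

For $F=\frac12|\phi|^2$ and independent standard Gaussian data, the expression equals $d\gamma/(1+\beta+\lambda)$. If $\alpha>n/n'$, it has a positive limit as $\lambda\to0$, while $\lambda\,\mathbb E|\phi-\omega|^2\to0$. Hence $\mathbb E[\Delta\lambda]>0$ for small $\lambda$. ∎
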